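# LEARNING WITH A WRONG MODEL ON A CURVED SURFACE: ASYMMETRIC CURVATURE DAMPS RIEMANNIAN ITERATIVE LEARNING CONTROL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Riemannian adaptive moment iterative learning control (R-ILC) has been analyzed for unbiased gradients. With an inexact model, its mean update need not be a gradient. We study updates that are merely monotone, for which learning on a plane can circle the target forever. On a curved workpiece, the outcome is decided by symmetry. Let $j$ be the first order at which the Gaussian curvature is not rotationally symmetric about the target. For noise-free nodewise updates, the worst-case number of trials needed to reach residual $\delta$ is $\Theta(\delta^{-(2j+4)})$. This is $\Theta(\delta^{-6})$ wherever the curvature has nonzero gradient, and the lower bound holds for all step, momentum, and second-moment schedules. For noisy updates that couple the nodes, we prove that R-ILC converges locally for every monotone field exactly when the surface contains no rotationally symmetric disc. Without nodewise adaptive scaling, this conclusion fails on every surface.

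## 1 INTRODUCTION

Iterative learning control (ILC) is used because plant models are inaccurate. Suppose a linear plant $G$ is modeled by an invertible $\widehat G$, with $G=U\widehat G$. Gradient ILC then follows the field $F(u)=\widehat G^\top G(u-u^*)$. Its classical robustness condition is positive realness of $U$, that is, a phase error below $90^\circ$ (Owens et al., 2009). The closure of this condition, $U+U^\top\succeq0$, says that $F$ is monotone. Monotonicity alone is insufficient in flat space, since an infinitesimal rotation of the plane is monotone.

Anonymous (2026) introduced R-ILC for drawing on a curved workpiece. It transports momentum along the command manifold and keeps one second-moment scalar per trajectory node, following Bécigneul & Ganea (2019). Its guarantees assume unbiased gradients, and the workpiece enters as a constraint.

Existing results for non-gradient fields strengthen either the hypothesis or the algorithm. Plain steps converge under geodesic strong monotonicity (Cai et al., 2023) or Euclidean co-coercivity (Chandak et al., 2026). Merely monotone Riemannian problems are solved by extragradient methods (Zhang et al., 2023; Hu et al., 2024). For adaptive methods, Gemp & McWilliams (2019) observed that Adam can behave well on a planar cycle problem. Feng et al. (2026) analyze its local dynamics in zero-sum games, and Dimitrieski et al. (2026) prove global stability of deterministic RMSProp for minimization. None of these results obtains convergence from the shape of the space.

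Our starting point is that a monotone field can circulate without loss only by moving a region rigidly. This principle goes back to Dafermos & Slemrod (1973), and Duvall & Sontag (2024) use it in normed spaces. An asymmetric surface admits no rigid rotation, so circulation must be accompanied by contraction. This raises the question:

*Which workpieces make R-ILC converge under every monotone model error, and how many trials does it then need?*

Our contributions are as follows:

1. We prove a damping inequality that bounds any monotone field by its flux, with an exponent determined by the Gaussian curvature. It yields matching upper and lower bounds on the number of trials (Theorem 1).
2. We characterize the surfaces on which stochastic R-ILC converges for all monotone fields, with arbitrary coupling between nodes (Theorem 2).
3. We show that nodewise scaling is essential for this characterization (Proposition 1), and we compute the exponents for the ellipsoid of the source paper (Section 4).

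## 2 PRELIMINARIES AND SETUP

### 2.1 Surface Geometry

Let $\mathcal S$ be a complete smooth surface with Gaussian curvature $K$. A *convex disc* is an open geodesic disc small enough that any two of its points are joined within it by a unique minimizing geodesic, which depends smoothly on them. We also require smaller concentric discs to be convex. A disc is *round* if all rotations of its normal coordinates are isometries.

The *asymmetry order* $j(o)\in\{1,2,\dots,\infty\}$ of a point $o$ is the least degree at which the Taylor series of $K\circ\mathrm{Exp}_o$ is not rotation invariant. Thus $j(o)=1$ exactly when $dK(o)\ne0$. The center of a round disc has $j=\infty$.

### 2.2 Problem Setup

A command is a point $u=(u^1,\dots,u^n)$ of $\mathcal S^n$ with the product metric. Trial $k$ returns an update $g_k$ with conditional mean $F(u_k)$. A $C^1$ vector field $F$ is *monotone* if
$$\langle\nabla_wF,w\rangle\ge0\qquad\text{for every tangent vector }w.$$
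Equivalently, $\langle F,\dot\gamma\rangle$ is nondecreasing along every geodesic $\gamma$. In words, a small change of command and the resulting change of update are never more than $90^\circ$ apart. We measure progress by the residual $|F(u_k)|$.

## 3 ALGORITHM AND ANALYSIS

### 3.1 Riemannian Adaptive Moment ILC

We use Algorithm 1 of Anonymous (2026) unchanged. Fix $\epsilon>0$, and take $\eta_k>0$ and $\beta_k,\theta_k\in[0,1)$. Starting from $\tau_0=0$ and $v_0=0$,
$$
\begin{aligned}
m_k&=\beta_k\tau_{k-1}+(1-\beta_k)g_k, & v_k^i&=\theta_kv_{k-1}^i+(1-\theta_k)|g_k^i|^2,\\
u_{k+1}&=\mathrm{Exp}_{u_k}\big(-\eta_kD(v_k)m_k\big), & \tau_k&=P_{u_k\to u_{k+1}}m_k .
\end{aligned}\tag{3.1}
$$
Here $D(v)$ multiplies block $i$ by $(v^i+\epsilon)^{-1/2}$, and $P$ is parallel transport along the step.

### 3.2 Main Results

**SHARP TRIAL COMPLEXITY**

If each $F^i$ depends only on $u^i$, the noise-free iteration separates over nodes. We therefore begin with $n=1$ and $g_k=F(u_k)$. Let $B$ be the disc of radius $R$ about a target $o$. Let $\mathbb F$ be the class of monotone $C^1$ fields on $B$ with $F(o)=0$ and $\|\nabla F\|\le1$.

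**Theorem 1.** Suppose $j=j(o)<\infty$, and let $R$ be sufficiently small.

(i) For each $\beta<1$ there are $c,C>0$ such that the following holds for all small $\delta>0$. Take $\eta_k=c\delta^{j+2}$, any $\beta_k\le\beta$, and any $\theta_k$. For every $F\in\mathbb F$ and every start with $d(u_1,o)\le R/4$, the steps up to trial $N=\lceil C\delta^{-(2j+4)}\rceil$ remain in $B$, and
$$|F(u_N)|\le\delta .$$

(ii) There are $F\in\mathbb F$ and $c'>0$ such that, for all schedules $(\eta_k,\beta_k,\theta_k)$ and every start with $d(u_1,o)=R/4$,
$$|F(u_k)|\ge c'k^{-1/(2j+4)}$$
as long as the geodesic steps remain in $B$.

The upper bound is uniform over $\mathbb F$ and does not require an isolated zero. The schedules in the lower bound may depend on $F$ and on the trajectory.

*Proof sketch.* The symmetric part of $\nabla F$ is positive semidefinite, so the flux through a circle controls its integral over the enclosed disc. Two components of this symmetric part impose incompatible conditions on the angular velocity. The discrepancy has order $r^{j+2}$, so each revolution at radius $r$ loses at least a fraction of order $r^{j+2}$ of that radius. Finite steps push outward, which restricts the step size to order $\delta^{j+2}$ and doubles the exponent. For the lower bound, transported momentum remains in a cone of directions that point only slightly inward (Appendix A).

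**COUPLED NODES AND NOISE**

Let $\mathcal C=\prod_i\mathcal C_i$ be a product of convex discs. Let $\mathcal F_k$ be the information available before $g_k$ is sampled.

**Assumption 1 (Monotone updates).** The field $F$ is $C^2$ and monotone on $\mathcal C$ and has a zero $o\in\mathcal C$. There are constants $M,\sigma_i\ge0$ such that $|g_k|\le M$ and, whenever $u_k\in\mathcal C$,
$$\mathbb E[g_k\mid\mathcal F_k]=F(u_k),\qquad \mathbb E\big[|g_k^i-F^i(u_k)|^2\mid\mathcal F_k\big]=\sigma_i^2 .$$
The variance condition holds, for example, for isotropic measurement noise projected onto the tangent plane.

**Assumption 2 (Common time scale).** The schedules are deterministic, $\eta_k$ is nonincreasing, and
$$\sum_k\eta_k=\infty,\qquad\sum_k\eta_k^2<\infty,\qquad\beta_k\le\beta<1,\qquad q_-\eta_k\le1-\theta_k\le q_+\eta_k$$
for constants $q_\pm>0$. The experimental schedules of the source paper have this form.

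**Theorem 2.** Suppose Assumption 2 holds.

(i) If Assumption 1 holds and no $\mathcal C_i$ contains a round disc, then $F(u_k)\to0$ almost surely on the event that the iterates eventually remain in a compact subset of $\mathcal C$.

(ii) If in addition $o$ is the only zero, then $\mathbb P(u_k\to o)\to1$ as $u_1\to o$ and $\sum_k\eta_k^2\to0$, with $\beta,q_\pm$ fixed.

(iii) Conversely, every sufficiently small round disc carries a smooth monotone field, vanishing only at the center, for which convergence fails. From every start near the center other than the center itself, the noise-free iterates remain in a compact subset of the disc and $\inf_k|F(u_k)|>0$.

*Proof sketch.* An energy built from the residual and the second moments decreases whenever a second moment lags behind its target. The iterates therefore accumulate on an orbit along which every node has constant speed. The limiting flow acts isometrically on a convex set containing such an orbit. A moving node then forces its factor to contain a round disc (Appendix B).

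**Proposition 1.** Near every point of $\mathcal S^2$, for every surface $\mathcal S$, there is a smooth monotone field with a unique zero that has the following property. If $D(v_k)$ is replaced by the identity in (3.1) and $\sum_k\eta_k^2$ is small, with $\beta_k\le\beta<1$, then some noise-free runs starting arbitrarily near the zero stay near it and satisfy $\inf_k|F(u_k)|>0$.

The two mechanisms are thus complementary. Nodewise scaling damps oscillation between nodes, and asymmetric curvature damps circulation within a node.

## 4 THE ELLIPSOIDAL WORKPIECE

Consider the ellipsoid $\sum_iA_ix_i^2=1$ with distinct $A_i>0$. Its curvature is
$$K=\frac{A_1A_2A_3}{W^2},\qquad W=\sum_iA_i^2x_i^2 .$$
By Lagrange multipliers, the only critical points of $K$ are the six vertices. Near a vertex on the third axis,
$$W=A_3+A_1(A_1-A_3)x_1^2+A_2(A_2-A_3)x_2^2 .$$
The quadratic term is rotation invariant only if $A_3=A_1+A_2$, and the other vertices are analogous.

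The source paper uses semi-axes $(90,64.8,52.2)$ mm, so $(A_1,A_2,A_3)\approx(1.235,2.381,3.670)\times10^{-4}\,\mathrm{mm}^{-2}$. None of these is the sum of the other two. Hence the worst-case trial count is $\Theta(\delta^{-8})$ at the six vertices and $\Theta(\delta^{-6})$ at every other target. This ellipsoid has no round disc, so Theorem 2(i)–(ii) applies to every contour on it. On a plane, cylinder, or sphere, Theorem 2(iii) applies at every target.

## 5 CONCLUSION

On an asymmetric workpiece, a monotone model error cannot sustain circulation under R-ILC. For nodewise errors, the first asymmetric term of the curvature determines the exact exponent of the trial count.

These results concern the unmodified learning law, and extragradient methods have better exponents. We treat commands that are points of the surface, not redundant joint configurations. Sharp rates with noise or with coupled nodes remain open.

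## A PROOF OF THEOREM 1

Put $p=j+2\ge3$. In polar coordinates about $o$, the metric is $dr^2+h^2d\vartheta^2$, where $h_{rr}+Kh=0$, $h(0,\vartheta)=0$, and $h_r(0,\vartheta)=1$. By the definition of $j$,
$$K=K_0(r)+r^j\zeta(\vartheta)+O(r^{j+1})$$
for a nonzero trigonometric polynomial $\zeta$ of mean zero. Comparing Taylor coefficients in the Jacobi equation gives
$$h=h_0(r)\Big(1-\frac{r^p\zeta(\vartheta)}{p(p+1)}+O(r^{p+1})\Big),\qquad \frac{h_\vartheta}{h}=O(r^p),\tag{A.1}$$
with $h_0(r)=r+O(r^3)$. Choose $R\le1$ so that $B$ is convex and both $h/r$ and $rh_r/h$ lie in $[1/2,2]$. We shrink $R$ finitely many more times below. No constant depends on $F\in\mathbb F$.

Write $F=fe_r+be_\vartheta$ in the orthonormal polar frame. The symmetric part $E$ of $\nabla F$ has components
$$E_{rr}=f_r,\qquad 2E_{r\vartheta}=h\,\partial_r\Big(\frac bh\Big)+\frac{f_\vartheta}{h},\qquad E_{\vartheta\vartheta}=\frac{b_\vartheta+h_rf}{h}.\tag{A.2}$$
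For $F\in\mathbb F$, we have $E\succeq0$ and $|F|\le r$. In particular, $f$ is nonnegative and nondecreasing along rays. Set
$$\Phi(\rho)=\int_0^{2\pi}f(\rho,\vartheta)\,d\vartheta .$$

### A.1 The damping inequality

**Lemma 1. Flux controls circulation.** For $F\in\mathbb F$ and $x\in B$ with $0<\rho\le r(x)\le2\rho$,
$$|F(x)|\le C\big(f(x)+\rho^{-p}\Phi(\rho)\big).$$

*Proof.* Rescale lengths by $1/\rho$, and write $\Phi$ for the flux integral on what is now the unit circle. The rescaled metric is smoothly close to the Euclidean metric. Let $\mathcal A$ be the annulus $1/2<r<1$, with measure $dr\,d\vartheta$.

*Step 1: consequences of positivity.* The divergence theorem bounds the integral of $\operatorname{tr}E$ over the unit disc by $C\Phi$. Since $E\succeq0$ and $0\le f(r,\vartheta)\le f(1,\vartheta)$, both $E$ and $f$ have $L^1(\mathcal A)$ norm $O(\Phi)$. By the third identity in (A.2), so does $b_\vartheta$. Thus, if $\bar b(r)$ is the angular mean of $b$,
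$$\|b-\bar b\|_{L^1(\mathcal A)}\le C\Phi.\tag{A.3}$$
Multiply the second identity in (A.2) by $\varphi/h$, where $\varphi\in C_c^\infty(\mathcal A)$. Integrating both derivatives by parts gives
$$\Big|\int_{\mathcal A}\varphi_r\,\frac bh\Big|\le C\Phi\,\|\varphi\|_{C^1}.\tag{A.4}$$

*Step 2: reduction to one constant.* Put $H(r)=\int_0^{2\pi}h^{-1}d\vartheta$. For radial $\varphi=\chi(r)$, (A.3) and (A.4) give
$$\Big|\int\chi'\,\bar bH\,dr\Big|\le C\Phi\,\|\chi'\|_\infty .$$
The derivative $\chi'$ ranges over all mean-zero test functions on $(1/2,1)$. By duality, $\bar bH$ is within $C\Phi$ in $L^1$ of a constant $\ell$. Hence
$$\|b-\ell/H\|_{L^1(\mathcal A)}\le C\Phi.\tag{A.5}$$

*Step 3: the asymmetry.* In the rescaled variables, (A.1) gives
$$\frac1{hH}=\frac1{2\pi}\Big(1+\frac{\rho^pr^p\zeta(\vartheta)}{p(p+1)}+O(\rho^{p+1})\Big).$$
Take $\varphi=\chi(r)\zeta(\vartheta)$ for a fixed nonzero bump function $\chi\ge0$. Then
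$$\int_{\mathcal A}\frac{\varphi_r}{hH}=-\frac{\rho^p}{2\pi(p+1)}\int\chi\,r^{p-1}dr\int\zeta^2d\vartheta+O(\rho^{p+1}).$$
For small $R$, this has modulus at least $c\rho^p$. Substituting (A.5) into (A.4) yields $|\ell|\le C\rho^{-p}\Phi$. Therefore
$$\|F\|_{L^1(\mathcal A)}\le C\rho^{-p}\Phi.\tag{A.6}$$

*Step 4: the pointwise bound.* Let $1\le r(x)\le2$. For $y\in\mathcal A$, let $w$ be the unit velocity at $x$ of the geodesic from $y$ to $x$. For a set of $y$ of measure at least $c$,
$$b(x)\langle w,e_\vartheta\rangle\le-c|b(x)| .$$
Indeed, one may take a small disc centered at radius $3/4$, a quarter turn from $x$ on the appropriate side. Monotonicity along the geodesic gives
$$f(x)-c|b(x)|\ge\langle F(x),w\rangle\ge-|F(y)| .$$
Average over these $y$, apply (A.6), and undo the scaling. ∎

### A.2 Momentum as a relative error

Set $\lambda_k=\eta_k/\sqrt{v_k+\epsilon}$. Let $x(t)$ be the broken geodesic that traverses step $k$ in time $\lambda_k$, with initial velocity $-m_k$. Put $\bar\beta=(1+\beta)/2$. The next lemma does not require $j<\infty$.

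**Lemma 2. Path estimates.** There is $c_\beta>0$ with the following property. If $F\in\mathbb F$, $r(u_1)\le R/4$, $\beta_k\le\beta$, and $\sum_{k\le N}\lambda_k^2\le c_\beta$, then during step $k\le N$,
$$|\dot x+F(x)|\le\kappa_k|F(x)|,\qquad\kappa_k\le C\big(\bar\beta^k+\max_{l\le N}\lambda_l\big).$$
Between any two times in these steps, $r$ and $|F|$ grow by at most a factor of two.

*Proof.* Write $F_k=F(u_k)$. Define $e_1=\beta$ and $e_{k+1}=\bar\beta(e_k+2\lambda_k)$. For small $c_\beta$, we have $e_k\le1$ and $\beta/(1-2\lambda_k)\le\bar\beta$.

We claim that $|m_k-F_k|\le e_k|F_k|$, which holds for $k=1$. Given the claim at $k$, the step has length at most $2\lambda_k|F_k|$. Along it, $F$ differs from the transport of $F_k$ by at most that amount. Since $m_{k+1}-F_{k+1}=\beta_{k+1}(\tau_k-F_{k+1})$,
$$|m_{k+1}-F_{k+1}|\le\beta(e_k+2\lambda_k)|F_k|\le e_{k+1}|F_{k+1}| .$$
The same comparison gives the path estimate with $\kappa_k=2(e_k+2\lambda_k)$.

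Monotonicity gives $\dot r\le\kappa_kr$ and $\frac d{dt}|F|\le\kappa_k|F|$. Unrolling the recursion for $e_k$ gives the stated bound on $\kappa_k$, and also
$$\sum_k\lambda_k\kappa_k\le C\Big(\max_k\lambda_k+\sum_k\lambda_k^2\Big)\le\log2 .$$
All estimates hold up to the first exit from $B$. They give $r\le R/2$, so no exit occurs. ∎

### A.3 The upper bound

**Lemma 3. Time to reach a small residual.** There are $c_0,C_0>0$ with the following property. Let $F\in\mathbb F$ and $0<\delta<1$. If a piecewise $C^1$ path in $B$ satisfies
$$|\dot x+F(x)|\le c_0\delta^p|F(x)|,\qquad|F(x)|\ge\delta$$
on $[0,T]$, then $T\le C_0\delta^{-p}$.

*Proof.* We have $r\ge|F|\ge\delta$. Taking $c_0\le1/4$ also gives $\frac34|F|\le|\dot x|\le\frac54|F|$. Divide the path into consecutive arcs, so that an arc starting at radius $\rho$ has length $100\rho$. The last arc may be incomplete. On a complete arc, put $I=\int f\,dt$. We show that
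$$I\ge c\min(\delta,\rho^{p+1}),\tag{A.7}$$
with $c$ independent of the small constant $c_0$.

The integral of $|\dot r+f|$ over the arc is at most $200c_0\delta^p\rho$. We may assume $I\le\rho/20$. Then $0.9\rho\le r\le1.1\rho$ on the arc, and its duration is at least one.

The ratio $f/|F|$ is Lipschitz in time with an absolute constant, because $\|\nabla F\|\le1$ and $\|\nabla e_r\|\le2/r$. Fix $\gamma\in(0,1/4]$ such that $C\gamma\le1/2$ for the constant of Lemma 1. If $f/|F|\ge\gamma$ somewhere on the arc, then $f\ge\gamma\delta/2$ for a time bounded below, and (A.7) follows.

Otherwise, the angular component of $\dot x$ has the sign of $-b$, which is constant, and has magnitude at least $|\dot x|/2$. The arc therefore winds at least once around $o$. Let $s$ be the maximum of $|F|$ on the arc. Since $|\dot\vartheta|\le3s/\rho$ and $f$ is nondecreasing along rays,
$$I\ge\frac{\rho}{3s}\,\Phi(0.9\rho).$$
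Lemma 1, applied where $|F|=s$, gives $s\le s/2+C\rho^{-p}\Phi(0.9\rho)$. Thus $I\ge c\rho^{p+1}$, which proves (A.7).

Since $\delta^p\rho\le\min(\delta,\rho^{p+1})$, a small choice of $c_0$ makes each complete arc reduce the radius by at least $\frac c2\min(\delta,\rho^{p+1})$. Hence at most $C(\rho/\delta+\rho^{-p})$ arcs start in the shell $[\rho/2,\rho]$. Each lasts at most $C\rho/\delta$. Summing over dyadic $\rho\in[\delta,1]$,
$$T\le C\sum_\rho\Big(\frac{\rho^2}{\delta^2}+\frac{\rho^{1-p}}{\delta}\Big)\le C_0\delta^{-p}.\qquad∎$$

*Proof of Theorem 1(i).* While the path is in $B$, we have $0\le v_k\le1$. With constant step $\eta$, this gives
$$\frac{\eta}{\sqrt{1+\epsilon}}\le\lambda_k\le\frac{\eta}{\sqrt\epsilon}.$$
Take $\eta=c\delta^p$ and $N=\lceil4C_0\sqrt{1+\epsilon}\,\delta^{-p}/\eta\rceil$. Then $\sum_{k\le N}\lambda_k^2=O(c)$, so Lemma 2 applies for small $c$.

After $O(\log(1/\eta))$ steps, $\kappa_k\le C\eta\le c_0\delta^p$. For small $\delta$, the remaining steps before trial $N$ take time greater than $C_0\delta^{-p}$. By Lemma 3, $|F|<\delta$ at some point during these steps. Lemma 2 then gives $|F(u_N)|\le2\delta$. Replace $\delta$ by $\delta/2$. ∎

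### A.4 The lower bound

Choose $\Lambda\ge0$ with $|h_\vartheta/h|\le\Lambda r^p/2$, and shrink $R$ so that $8p\Lambda^2R^{2p}<1$. Define
$$F=c\big(\Lambda r^{p+1}e_r-he_\vartheta\big).\tag{A.8}$$
This field is $C^1$, because $he_\vartheta=\partial_\vartheta$ and $re_r$ are smooth. By (A.2), $E_{rr}\ge0$, $E_{r\vartheta}=0$, and $E_{\vartheta\vartheta}\ge0$. Thus $F\in\mathbb F$ for small $c$, and $|F|\ge cr/2$.

**Lemma 4. Invariant momentum cone.** For the field (A.8), any schedules, and $u_1\ne o$,
$$r(u_{k+1})\ge r(u_k)\exp\big(-4\Lambda^2r(u_k)^{2p}\big)$$
as long as the steps remain in $B$.

*Proof.* For a tangent vector $w$ with $\langle w,e_\vartheta\rangle>0$, define its inward slope by $\mu=-\langle w,e_r\rangle/\langle w,e_\vartheta\rangle$. Such vectors with $\mu\le2\Lambda r^p$ form a convex cone, and this cone contains $-F$.

Consider a geodesic in $B$ whose initial velocity lies in the cone. Its angular velocity stays positive, since a geodesic that meets $o$ or is radial at one point is radial throughout. Use the parameter $s$ with $ds=h\,d\vartheta$. The geodesic equations give
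$$\frac{dr}{ds}=-\mu,\qquad\frac{d\mu}{ds}=-(1+\mu^2)\frac{h_r}{h}\le-\frac1{2r}.\tag{A.9}$$
Where $\mu=2\Lambda r^p$,
$$\frac d{ds}\big(\mu-2\Lambda r^p\big)\le-\frac1{2r}+4p\Lambda^2r^{2p-1}<0 .$$
The velocity therefore remains in the cone. The vector $-\tau_k$ is a positive multiple of the terminal velocity of step $k$. By convexity and induction, every $-m_k$ lies in the cone.

By (A.9), $\log r-\mu^2$ is nondecreasing while $\mu>0$. Once $\mu\le0$, the radius is nondecreasing for the rest of the step. Hence one step reduces $\log r$ by at most $(2\Lambda r(u_k)^p)^2$. ∎

*Proof of Theorem 1(ii).* Since $e^z\le1+2z$ on $[0,1]$, Lemma 4 gives
$$r(u_{k+1})^{-2p}\le r(u_k)^{-2p}+16p\Lambda^2 .$$
Thus $r(u_k)^{-2p}\le Ck$. The claim follows from $|F|\ge cr/2$. ∎

## B PROOFS OF THEOREM 2 AND PROPOSITION 1

### B.1 Rigidity of constant-speed orbits

We use two published facts.

- A surjective nonexpansive self-map of a compact metric space is an isometry (Burago et al., 2001, §1.6).
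- A closed convex subset $Z$ of a Riemannian manifold is a topological manifold with possibly empty boundary. Its interior $Z^\circ$ is a smooth, convex, totally geodesic submanifold that is dense in $Z$ (Cheeger & Gromoll, 1972, §1).

**Lemma 5. Constant nodewise speed forces rest.** Let $F$ be as in Assumption 1, and suppose no $\mathcal C_i$ contains a round disc. Let $D$ multiply each block by a positive constant. Suppose $u(t)$, $t\ge0$, is an orbit of $-DF$ in a compact subset of $\mathcal C$, and every $|F^i(u(t))|$ is constant. Then these constants are zero.

*Proof.* *Step 1: an isometric flow on a convex set.* Use the metric $\langle\cdot,D^{-1}\cdot\rangle$. It has the same connection as before, and its factors have the same round discs. In this metric $DF$ is monotone, so the flow $\phi_t$ of $-DF$ is nonexpansive for $t\ge0$ while orbits remain in $\mathcal C$.

Let $Z_0$ consist of $o$ and the $\omega$-limit set of $u$. It is compact and $\phi_t(Z_0)=Z_0$, so the flow acts on it by isometries. Replace $u$ by a complete orbit in its limit set. The constants $|F^i|$ are unchanged.

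Let $x,y\in Z_0$, and let $z$ divide the segment $[x,y]$ in a given ratio. By nonexpansiveness and equality in the triangle inequality, $\phi_t(z)$ divides $[\phi_tx,\phi_ty]$ in the same ratio. In particular, its orbit stays in a compact subset of $\mathcal C$. Thus the flow maps the compact union $Z_1$ of these segments onto itself, and hence acts on $Z_1$ by isometries.

Iterating and taking the closure, the flow acts by isometries on the closed convex hull $Z$ of $Z_0$. This hull is compact in $\mathcal C$, since it lies in a product of smaller concentric closed discs. The flow preserves $Z^\circ$.

*Step 2: degenerate projections.* Fix $i$, and let $\pi_i$ be the projection onto factor $i$. The form $Q(w,w')=\langle w^i,w'^i\rangle$ is parallel on $Z^\circ$, so it has constant rank and constant eigenvalues.

If its rank is at most one, the geodesics from a fixed point of $Z^\circ$ to all points of $Z$ project into a single geodesic. Then $\pi_i(Z)$ is a compact geodesic arc or a point. A $C^1$ curve of constant speed that stays in such a set for all time has speed zero, as required.

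If the rank is two, $\pi_i(Z^\circ)$ is open. Small flat discs are round, so there is $x\in Z^\circ$ with $K(x^i)\ne0$.

*Step 3: a curved factor splits off.* The plane field $\mathcal P=(\ker Q)^\perp$ is parallel. Let $w_1,w_2$ be a basis of $\mathcal P_x$, and consider the curvature operator $J=\mathrm{Rm}(w_1,w_2)$ on $T_xZ^\circ$. It is skew and preserves both $\mathcal P_x$ and $\mathcal P_x^\perp$. The first Bianchi identity shows that it maps $\mathcal P_x^\perp$ into $\mathcal P_x$, so it vanishes on $\mathcal P_x^\perp$. It is nonzero, because $Z^\circ$ is totally geodesic and $K(x^i)\ne0$. Thus $J$ is a nonzero multiple of a quarter turn of $\mathcal P_x$.

Every parallel symmetric endomorphism commutes with $J$. It therefore preserves $\mathcal P_x$ and is scalar there. In particular, $Q$ has eigenvalues $(c,c,0,\dots,0)$ for some $c>0$.

The form $\phi_t^*Q$ is parallel and has the same eigenvalues. Its scalar value on $\mathcal P_x$ lies in $\{0,c\}$ and is continuous in $t$, so it equals $c$. Hence $\phi_t^*Q=Q$ at $x$, and by parallelism on all of $Z^\circ$.

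*Step 4: a round disc.* The $Q$-length of a geodesic segment is the distance between the projections of its endpoints. By Step 3 and density, $\phi_t$ induces isometries of the convex set $\pi_i(Z)$, and these fix $o^i$.

The curve $u^i(t)$ thus lies on a circle about $o^i$. If its constant speed is positive, it covers that circle, and $\pi_i(Z)$ contains the enclosed disc. The induced isometries start from the identity and move $u^i(0)$ to every point of the circle. They therefore include all rotations of the disc, contrary to the hypothesis. ∎

### B.2 Energy dissipation

Put $\omega_k=1-\theta_k$, $a_k=v_{k-1}+\epsilon$, $D_k=D(v_{k-1})$, and
$$\Gamma^i(u)=|F^i(u)|^2+\sigma_i^2+\epsilon .$$
We remove momentum with the shadow coefficients of Anonymous (2026):
$$c_k=\sum_{l\ge k}\eta_l\prod_{s=k}^l\beta_s=\beta_k(\eta_k+c_{k+1}),\qquad\alpha_k=(1-\beta_k)(\eta_k+c_{k+1}).$$
Assumption 2 gives $c_k=O(\eta_k)$ and $\alpha_k\asymp\omega_k\asymp\eta_k$.

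Fix a compact set $\mathcal K\subset\mathcal C$. For a $C^2$ function $\varphi(u,a)$, define
$$\widehat\varphi_k=\varphi(u_k,a_k)-c_k\,d_u\varphi(u_k,a_k)[D_k\tau_{k-1}] .$$
The moments are bounded, and $(u_k,a_k)$ changes by $O(\eta_k)$ per step. For $u_k\in\mathcal K$ and small $\eta_k$, Taylor's formula gives
$$\widehat\varphi_{k+1}=\varphi(u_k,a_k)-(\eta_k+c_{k+1})\,d_u\varphi[D_km_k]+\partial_a\varphi\cdot(a_{k+1}-a_k)+O(\eta_k^2).$$
Substituting (3.1) yields
$$\widehat\varphi_{k+1}-\widehat\varphi_k=-\alpha_k\,d_u\varphi[D_kF]+\omega_k\,\partial_a\varphi\cdot(\Gamma-a_k)+\xi_k^\varphi+O(\eta_k^2),\tag{B.1}$$
where all functions are evaluated at $(u_k,a_k)$ and $\xi_k^\varphi=O(\eta_k)$ is a martingale difference. Set $\xi_k^\varphi=0$ when $u_k\notin\mathcal K$. Then $\sum_k\xi_k^\varphi$ converges almost surely.

Define the energy
$$V(u,a)=\sum_i\Big(\frac{\Gamma^i(u)+a^i}{2\sqrt{a^i}}-\sqrt{\sigma_i^2+\epsilon}\Big)\ \ge\ \sum_i\Big(\sqrt{\Gamma^i(u)}-\sqrt{\sigma_i^2+\epsilon}\Big)\ \ge\ 0.\tag{B.2}$$
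The block projections are parallel, so $d_uV[w]=\langle D_kF,\nabla_wF\rangle$ at $(u_k,a_k)$. The drift in (B.1) for $\varphi=V$ is therefore
$$-\alpha_k\big\langle D_kF,\nabla_{D_kF}F\big\rangle-\omega_k\sum_i\frac{(\Gamma^i-a_k^i)^2}{4(a_k^i)^{3/2}} .\tag{B.3}$$
Both terms are nonpositive.

### B.3 Convergence

*Proof of Theorem 2(i).* By a countable exhaustion of $\mathcal C$, it suffices to work on the event that $u_k\in\mathcal K$ eventually. Equations (B.1)–(B.3) show that, almost surely on this event, $V(u_k,a_k)$ has a limit $V_\infty$ and
$$\sum_k\alpha_k|\Gamma(u_k)-a_k|^2<\infty.\tag{B.4}$$

Interpolate $(u_k,a_k)$ in normal coordinates on the clock $t_k=\sum_{l<k}\alpha_l$. This path is bounded and Lipschitz. Some sequence of its time shifts, with shifts tending to infinity, therefore converges locally uniformly to a path $(u(t),a(t))$, $t\ge0$. Along the limit, $V=V_\infty$, and (B.4) gives $\Gamma(u(t))=a(t)$.

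Apply (B.1) to the coordinates of $a$. Since $\omega_k\le C\alpha_k$, the limit $a(t)$ is constant. Applying it to the coordinates of $u$ then gives $\dot u=-DF(u)$ with constant $D$. Each $|F^i(u(t))|$ is constant, so Lemma 5 gives $F(u(t))=0$. Hence $V_\infty=0$, and (B.2) yields $F(u_k)\to0$. ∎

*Proof of Theorem 2(ii).* Choose compact neighborhoods $\mathcal K'\subset\operatorname{int}\mathcal K$ of $o$, and stop the process when it leaves $\mathcal K'$. For small steps, the exit point lies in $\mathcal K\setminus\mathcal K'$, where (B.2) gives $V\ge V_0>0$.

As $\sum_k\eta_k^2\to0$, the corrections $\widehat\varphi_k-\varphi$ and the accumulated remainders in (B.1) tend to zero uniformly. By Doob's inequality, the martingale sums also tend to zero uniformly, in probability.

Fix $T$. Apply (B.1) to the coordinates of $u$, and use $|F(u)|\le Cd(u,o)$ with Gronwall's inequality. As $u_1\to o$ as well, we get $\sup_{t_k\le T}d(u_k,o)\to0$ in probability. The linear recursion for $a_k$ then gives, at the first index with $t_k\ge T$,
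$$|a_k^i-\sigma_i^2-\epsilon|\le M^2e^{-cT}+o_{\mathbb P}(1).$$
For a large fixed $T$, it follows that $V<V_0/2$ at this index with probability tending to one.

By (B.3), $V$ subsequently rises by at most $o_{\mathbb P}(1)$. Thus no exit occurs, with probability tending to one. Part (i) and uniqueness of the zero complete the proof. ∎

### B.4 Failure of convergence

*Proof of Theorem 2(iii).* On a round disc, $h_\vartheta=0$. We may therefore take $\Lambda=0$ in (A.8), which gives a smooth field $F\in\mathbb F$.

Use the field $\gamma F$ with $\gamma>0$ small. Its iterates are those of $F$ with step scalars at most $\gamma\eta_k/\sqrt\epsilon$. The proofs of Lemmas 2 and 4 allow arbitrary positive step scalars. For $0<r(u_1)\le R/4$, Lemma 2 keeps the whole path in $r\le R/2$, and Lemma 4 shows that $r(u_k)$ is nondecreasing. The residual is therefore bounded away from zero. ∎

*Proof of Proposition 1.* In factor $i=1,2$, take Fermi coordinates $(x_i,y_i)$ along a geodesic through the given point. The metric is $dy_i^2+G_i^2dx_i^2$, where $G_i-1$ is $y_i^2$ times a smooth function. Define
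$$F=x_2\partial_{x_1}-x_1\partial_{x_2}+\sum_i\big(y_i\partial_{y_i}+\Lambda|y|^2x_i\partial_{x_i}\big).$$
Its only zero is the origin.

The symmetric part of $\nabla F$ is half the Lie derivative of the metric along $F$. On a small neighborhood where $\Lambda|x|\le1$, differentiation gives the lower bound
$$|dy|^2+(\Lambda/2-C)\,|y|^2|dx|^2-C\,|y|\,|dx|\,|dy|,$$
with $C$ independent of $\Lambda$. This is nonnegative for large $\Lambda$, so $F$ is monotone.

The set $\{y=0\}$ is flat and totally geodesic, and $F$ restricts to a rotation on it. With $D$ replaced by the identity, iterates starting in this set remain there and follow the single-surface iteration with $\lambda_k=\eta_k$. Lemma 2 and Lemma 4, the latter with zero radial term, give $r(u_1)\le r(u_k)\le2r(u_1)$ for all $k$. ∎
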